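# The Composition Horizon of Deep Networks in Concept Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The structured identity mapping (SIM) task abstracts compositional generalization: a model learns the identity map near $s$ single concepts and is tested on their combinations. Its existing theory treats linear models, which compose automatically once they fit. We study ReLU networks with $L$ layers and unrestricted width at the optimum of weight decay, and find that the outcome is decided by depth. With $L=2$, every least-norm fit of the single concepts is exact on all $2^s$ combinations. With $L\ge3$, a network trained on any polynomial-size set of combinations of at most $k$ concepts is essentially no better than a constant predictor on random combinations of more than $k\,s^{o(1)}$ concepts. The failure persists on Gaussian clusters, even with infinite data if their variance is small compared with the weight decay. We then determine how many uniformly random combinations restore generalization: $s^{L-1}$ are necessary and sufficient, up to logarithmic factors. The mechanism is a width-independent inequality. Any nontrivial accuracy on combinations of $K$ concepts requires squared weight norm at least of order $s^{2/L}(K\log(s/K))^{1-2/L}$.

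## 1 Introduction

A learner that understands a few concepts should also handle combinations of them that it has never seen. Conditional diffusion models acquire this ability in controlled settings (Okawa et al., 2023; Park et al., 2024). This raises two basic questions: how far does the ability extend, and how much data does it need?

Yang et al. (2025) introduced the SIM task to make such questions tractable. They analyzed linear models on it, explained the order in which concepts are learned, and identified a non-monotonic "swing-by" in the test loss. They left open the treatment of more complex models, including ReLU networks, and a systematic account of failure modes. These two problems are linked. A linear map that fixes the single concepts fixes all their sums, so only a nonlinear model can fit the training set and still fail to compose.

In this work, we determine when weight decay selects such a model. Our contributions are as follows.

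- **A composition horizon that appears at depth three.** Least-norm two-layer networks extrapolate from single concepts to all combinations. Deeper networks essentially never extrapolate in the number of concepts, however the polynomial-size training set is chosen (Theorem 3.1).
- **Failure on the Gaussian SIM task.** Deep networks fail on finite samples of the SIM clusters at every value of the weight decay. With infinite data they still fail when diversity is small compared with the weight decay (Theorem 3.2).
- **The exact exponent of the data requirement.** At every fixed depth $L\ge3$, least-norm networks go from trivial to vanishing test error at $s^{L-1}$ random combinations, up to logarithms (Theorem 3.3).

In summary, structured data and a preference for small weights produce compositional generalization at depth two, but not beyond it. These results describe optima of the training objective. We do not claim that gradient descent reaches them.

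## 2 Preliminaries and Problem Setting

We write $e_p$ for the standard basis of $\mathbb R^s$, where $s\ge3$, and $\phi(t)=\max(t,0)$ for the ReLU. Scalar functions act entrywise on vectors. Logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_L$ denotes a constant depending only on $L$. Their values may change between occurrences.

### 2.1 Problem Setting

**Model.** A network of depth $L\ge2$ computes
$$h_0=x,\qquad h_l=\phi(W_lh_{l-1}+b_l)\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}+b_L\in\mathbb R^s .$$
Its hidden widths are finite and arbitrary. Its *cost* is $R=\sum_l(\|W_l\|_F^2+\|b_l\|^2)$.

**Training set.** We use SIM with $s$ concepts of unit signal strength. A *composition* is a point of $\{0,1\}^s$, and its *order* is its number of ones. The SIM centroids are $\mathcal D_0=\{0,e_1,\dots,e_s\}$. The SIM clusters are $\mathcal N(\mu,\sigma^2I)$ for $\mu\in\mathcal D_0$.

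**Loss function.** For a finite training set $\mathcal D$, let
$$\mathcal L=\frac1{2|\mathcal D|}\sum_{x\in\mathcal D}\|f(x)-x\|^2 .$$
Let $R_L(\mathcal D)$ be the least cost of a depth-$L$ network with $\mathcal L=0$. The minimum is attained (App. B.1), and a network attaining it is a *least-norm interpolant*.

We call a network *economical* if $R\le2R_L(\mathcal D)$. For every $\lambda>0$, the infimum of $\mathcal L+\lambda R$ is at most $\lambda R_L(\mathcal D)$. Hence any network within a factor of two of that infimum is economical, and statements about economical networks hold for all weight decays at once.

**Evaluation.** For $1\le K\le s/2$, let $x$ have independent Bernoulli$(K/s)$ entries, and define
$$\mathcal E_K=\frac{\mathbb E\|f(x)-x\|^2}{\mathbb E\|x-\mathbb Ex\|^2}.$$
The best constant predictor has $\mathcal E_K=1$. We write $\mathcal E=\mathcal E_{s/2}$ for the error on a uniformly random composition. Throughout, $\delta\in(0,1)$ and $K\in[1,s/2]$.

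## 3 Results on the SIM Task

### 3.1 Generalization Horizon Controlled by Depth

**Theorem 3.1.** *Let $\mathcal D\supseteq\mathcal D_0$ be any set of $N$ compositions of order at most $k$.*

1. *If $L=2$, every least-norm interpolant satisfies $f(x)=x$ on all of $\{0,1\}^s$.*
2. *If $L\ge3$, every economical network has $\mathcal E_K\ge1-\delta$ whenever*
$$K\ge k\,L^3\delta^{-9}e^{C(\log\log N)^2}.$$

For fixed $L,\delta$ and polynomial $N$, the horizon is at most $k\,s^{o(1)}$. For example, a three-layer network trained on every combination of up to ten concepts has error tending to $1$ on combinations of $s^{0.01}$ concepts as $s\to\infty$.

### 3.2 Strong Signals Do Not Replace Diversity

The next two theorems use the following condition on the size $N$ of the training set:
$$N\,\big(CL\delta^{-3}\log N\big)^{L+3}\le s\,K^{L-2}.\tag{3.1}$$

**Theorem 3.2.** *Let $L\ge3$ and $\sigma\in[0,1]$.*

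1. *Let $\mathcal D$ consist of $N\ge s$ independent points, each from a prescribed SIM cluster. With probability at least $1-CN^2e^{-cs}$, every economical network has $\mathcal E_K\ge1-\delta$ whenever (3.1) holds.*
2. *Let $\mathcal L$ be the population loss on the uniform mixture of the clusters. There are $s_0,c_0>0$, depending only on $L$ and $\delta$, with the following property. If $s\ge s_0$, $\lambda>0$ and $\sigma^2\le c_0\lambda$, then every network within a factor of two of the infimum of $\mathcal L+\lambda R$ has $\mathcal E\ge1-\delta$.*

In the linear theory, signal and diversity enter only through their sum $a=\sigma^2+1/(s+1)$. The ridge solution is $\frac a{a+2\lambda}I$, which composes whenever $\lambda\ll1/s$, even at $\sigma=0$. For deep ReLU networks, no ratio of signal to weight decay is large enough on its own.

### 3.3 Each Layer Multiplies the Required Data by $s$

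**Theorem 3.3.** *Let $L\ge3$. Let $\mathcal D$ consist of $\mathcal D_0$ and $n\ge s$ independent uniform compositions, and put $N=n+s+1$.*

1. *With probability at least $1-CN^2e^{-cs}$, every economical network has $\mathcal E_K\ge1-\delta$ whenever (3.1) holds.*
2. *With probability at least $1-C_L/n$, every least-norm interpolant satisfies*
$$\mathcal E\le C_L\,\frac{s^{L-1}\log^5n}{n}.$$

Taking $K=s/2$ in part 1 shows that the transition occurs at $n=s^{L-1}$, up to logarithmic factors. The same exponent matches the $s+1$ points that suffice at depth two.

## 4 Theoretical Explanation

We compare the cost of fitting the training set with the cost of composing. The two coincide at depth two and separate polynomially at every larger depth.

### 4.1 A Two-Layer Theory and Its Limitations

*Proof of Theorem 3.1(1).* The network $\phi(x)$ fits $\mathcal D$ at cost $2s$. Take a least-norm interpolant, and let $U$ have columns $\phi(W_1e_p+b_1)-\phi(b_1)$. Then $W_2U=I$, and $|U|\le|W_1|$ entrywise. Therefore
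$$2s=2\operatorname{tr}(W_2U)\le\|W_2\|_F^2+\|U\|_F^2\le\|W_2\|_F^2+\|W_1\|_F^2\le2s-\|b_1\|^2-\|b_2\|^2 .$$
So the biases vanish and $\|\phi(W_1)\|_F=\|W_1\|_F$. This gives $U=W_1\ge0$. For $x\ge0$ we obtain $f(x)=W_2W_1x=x$. ∎

Here the cheapest fit is linear on the whole positive orthant. A second hidden layer offers a cheaper option: compress each training input into a short code, and then look the code up.

### 4.2 A Deep ReLU Model Theory

#### 4.2.1 The Costs of Composing and Fitting

**Theorem 4.1 (Cost of Composing).** *Every network of depth $L\ge2$ with $\mathcal E_K\le1-\delta$ satisfies*
$$R\ge c\,\delta^3\,s^{2/L}\big(K\log(s/K)\big)^{1-2/L}.$$

The quantity $K\log(s/K)$ is the entropy of a test composition, up to a constant factor. Its exponent vanishes exactly at $L=2$. The proof (App. B.2) shows that a layer of small Frobenius norm becomes contracting once a little information about its input is revealed. It allows unpenalized biases and any 1-Lipschitz activation.

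The next two bounds are proved in App. C.

**Proposition 4.2 (Fitting Low Orders).** *In the setting of Theorem 3.1(2),*
$$R_L(\mathcal D)\le L\,s^{2/L}k^{1-2/L}e^{C(\log\log N)^2}.$$

**Proposition 4.3 (Fitting Random Data).** *In the settings of Theorems 3.2(1) and 3.3, with probability at least $1-CN^2e^{-cs}$,*
$$R_L(\mathcal D)\le CL\,(sN)^{1/L}(\log N)^{1+3/L}.$$
*For $\mathcal D=\mathcal D_0$, the bound holds deterministically.*

#### 4.2.2 Explaining Model Behavior

*Proof of Theorem 3.1(2).* Suppose an economical network has $\mathcal E_K\le1-\delta$, with $K\ge k$. Theorem 4.1 and Proposition 4.2 give
$$(K/k)^{1-2/L}\le CL\delta^{-3}e^{C(\log\log N)^2}.$$
Since $1-2/L\ge1/3$, this contradicts the hypothesis on $K$ when its constant is large enough. ∎

*Proof of Theorems 3.2(1) and 3.3(1).* Compare Theorem 4.1 with Proposition 4.3 and take $L$-th powers. An economical network with $\mathcal E_K\le1-\delta$ would force
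$$sK^{L-2}\le(CL\delta^{-3})^LN(\log N)^{L+3}.$$
This contradicts (3.1) when its constant is large enough. ∎

*Proof of Theorem 3.2(2).* Fix $\varepsilon>0$. By Proposition 4.3, for some $b=b(L,\varepsilon)$ there is a network on $b$ concepts that fits their centroids at cost at most $\varepsilon b$. Let $\Lambda$ be its Lipschitz constant.

For $s\ge b$, run $\lceil s/b\rceil$ copies on disjoint blocks of concepts, deleting unused coordinates. The resulting network fixes $\mathcal D_0$, is $\Lambda$-Lipschitz, and costs at most $2\varepsilon s$. Its population loss is at most $\frac12(1+\Lambda)^2s\sigma^2$. Any network within a factor of two of optimal therefore has
$$R\le4\varepsilon s+(1+\Lambda)^2s\sigma^2/\lambda\le5\varepsilon s,$$
provided $c_0=\varepsilon/(1+\Lambda)^2$. Choose $\varepsilon$ to be a small multiple of $\delta^3$ and apply Theorem 4.1 with $K=s/2$. ∎

Theorem 3.3(2) is proved in App. D. Bounds that use only Frobenius norms scale with the product of their squares, which is $s^L$ for the identity. We gain the missing factor of $s$ by showing that exact optimality bounds the operator norm of the last layer.

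**Remark on Existing Work.** Jacot (2023) and Timor et al. (2023) show that sufficiently deep least-norm networks have low rank. Súkeník et al. (2024) construct low-rank fits of orthogonal targets that beat the orthogonal solution. These results do not bound the error on unseen compositions. Low Jacobian rank alone cannot do so, since a rank-one nonlinear map can reproduce any finite set, including the whole cube. Theorem 4.1 supplies the link from norm to test error.

## 5 Conclusion

On the SIM task, weight decay selects a fully compositional solution at depth two. From depth three on, it selects a solution that handles little more than the orders seen in training, and learning the whole concept space from random compositions takes about $s^{L-1}$ examples.

Our results are asymptotic in the number of concepts and concern average error over compositions. Two questions remain open: when gradient descent approaches these optima, and whether the factor $e^{C(\log\log N)^2}$ in the horizon can be replaced by a constant.

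## A Related Work

**Compositional Generalization.** Zeno et al. (2025) show that least-norm shallow denoisers of orthogonal data have stable points at sums of training points. Our elementary depth-two baseline is in the same spirit. Zhang et al. (2020) observe experimentally that deep networks trained on the identity tend toward constant functions. Do et al. (2026) study the depths and connectivities at which compositionality emerges. Sethi et al. (2026) find that diffusion models gain more from new combinations than from further samples of old ones. Our short codes are a form of superposition (Elhage et al., 2022), caused here by weight decay without any width constraint.

**Norm and Sample Complexity.** Proving failure by exhibiting a cheap interpolant is the strategy of Parkinson et al. (2024), who use it to show an advantage of depth three over depth two. It also underlies the critical dataset size proposed by Varma et al. (2023). Neyshabur et al. (2015) and Golowich et al. (2018) give the standard Frobenius-norm generalization bounds. We use their layer-peeling method in App. D.

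## B Proofs and Calculations

### B.1 Existence of Least-Norm Interpolants

Interpolants exist because $x=\phi(x)-\phi(-x)$. In one hidden layer, multiply the incoming parameters and outgoing weights of neuron $j$ by $\sqrt{\alpha_j}$, with $\alpha_j\ge0$. The cost and the next preactivations on $\mathcal D$ are affine in $\alpha$. By the conic Carathéodory theorem, both can be preserved with at most $|\mathcal D|w+1$ nonzero $\alpha_j$, where $w$ is the next layer's width. Working backward from the output bounds every width. Compactness then gives a minimizer.

### B.2 Proof of Theorem 4.1

The first lemma uses the Gaussian-shift argument from the proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991).

**Lemma B.1 (Contraction on Cells).** *Let $T$ be a finite set of diameter at most $D$, let $W$ be a matrix, and let $\nu>0$. Then $T$ splits into at most $e^\nu$ cells whose images under $W$ have diameter at most $6D\|W\|_F/\sqrt\nu$.*

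*Proof.* One cell suffices if $\nu<2$ or $D\|W\|_F=0$. Otherwise, translate $T$ so that $0\in T$. Let $\gamma$ be the Gaussian measure $\mathcal N(0,D^2I/\nu)$, and put $r=D\|W\|_F\sqrt{2/\nu}$.

The symmetric set $B=\{y:\|Wy\|\le r\}$ has $\gamma(B)\ge1/2$ by Markov's inequality. Averaging the Gaussian density at $x+y$ and $x-y$ gives $\gamma(x+B)\ge e^{-\nu/2}\gamma(B)$ for $x\in T$.

Choose a maximal subset of $T$ whose images are more than $2r$ apart. The corresponding translates of $B$ are disjoint, so the subset has at most $2e^{\nu/2}\le e^\nu$ points. Assign each point of $T$ to a chosen point whose image is within $2r$ of its own. Each cell has image diameter at most $4r$. ∎

**Lemma B.2 (Conditional Means).** *Let $x$ have independent Bernoulli$(\rho)$ entries, with $\rho\le1/2$. For every event $S$ of positive probability,*
$$\|\mathbb E[x\mid S]-\mathbb Ex\|^2\le\frac{\log(1/\mathbb P(S))}{\log(1/\rho)}.$$

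*Proof.* The refined Pinsker inequality (Ordentlich and Weinberger, 2005) states that, for $q\in[0,1]$,
$$\mathrm{kl}(q\|\rho)\ge\frac{\log((1-\rho)/\rho)}{1-2\rho}(q-\rho)^2,$$
with coefficient $2$ at $\rho=1/2$. The coefficient is at least $\log(1/\rho)$, because $-\log(1-\rho)\le2\rho\log2\le2\rho\log(1/\rho)$.

Since $\mathbb P$ is a product measure, the divergences of the conditional marginals sum to at most $\mathrm{KL}(\mathbb P(\cdot\mid S)\|\mathbb P)=\log(1/\mathbb P(S))$. ∎

*Proof of Theorem 4.1.* Put
$$\rho=K/s,\qquad\tilde x=x-\mathbb Ex,\qquad\tilde f=f(x)-\mathbb Ex,\qquad\eta=\delta/32,$$
and let $v=\mathbb E\|\tilde x\|^2\ge K/2\ge1/2$. The hypothesis $\mathbb E\|\tilde f-\tilde x\|^2\le(1-\delta)v$ implies
$$\mathbb E\|\tilde f\|^2\le4v,\qquad\mathbb E\langle\tilde f,\tilde x\rangle\ge16\eta v.\tag{B.1}$$

Let $T=\{x\in\{0,1\}^s:\|W_1\tilde x\|\le\eta^{-2}\sqrt\rho\,\|W_1\|_F\}$. Markov's inequality gives $\mathbb P(T^c)\le\eta^4$.

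Set $H=\eta^2K\log(1/\rho)$. Apply Lemma B.1 with $\nu=H/L$ to $W_2,\dots,W_{L-1}$ in turn, each time refining all current cells. Biases and ReLUs do not increase diameters. We obtain a partition of $T$ into at most $e^H$ cells, on each of which $h_{L-1}$ has diameter at most
$$d=2\eta^{-2}\sqrt\rho\,(36L/H)^{(L-2)/2}\prod_{l<L}\|W_l\|_F .$$
We split the correlation in (B.1) into three parts.

*Outside $T$.* Independence gives $\mathbb E\|\tilde x\|^4\le v^2+v\le3v^2$. By Hölder's inequality, this part is at most $2\sqrt v\,(3v^2\eta^4)^{1/4}\le3\eta v$.

*Between cells.* By Jensen's inequality,
$$\sum_S\mathbb P(S)\log\frac1{\mathbb P(S)}\le\mathbb P(T)\log\frac{e^H}{\mathbb P(T)}\le H+\eta^4 .$$
Lemma B.2 then gives $\sum_S\mathbb P(S)\|\mathbb E[\tilde x\mid S]\|^2\le5\eta^2v$. By Cauchy–Schwarz and (B.1),
$$\sum_S\mathbb P(S)\big\langle\mathbb E[\tilde f\mid S],\mathbb E[\tilde x\mid S]\big\rangle\le5\eta v .$$

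*Within cells.* The remaining part is
$$\mathbb E\Big[\mathbf 1_T\big\langle h_{L-1}-\mathbb E[h_{L-1}\mid\text{cell}],\,W_L^\top\tilde x\big\rangle\Big]\le d\sqrt\rho\,\|W_L\|_F\le\eta^{-2}\rho R\,(36R/H)^{(L-2)/2}.$$
The last step uses $\prod_l\|W_l\|_F\le(R/L)^{L/2}$.

By (B.1), this third part is at least $8\eta v\ge4\eta K$. Hence $R^{L/2}\ge4\eta^3s\,(H/36)^{(L-2)/2}$. Taking the power $2/L$ proves the theorem. ∎

## C Construction of Low-Cost Interpolants

Throughout this appendix $L\ge3$. Our networks have no output bias, so running several in parallel adds their outputs and their costs.

### C.1 A Lookup Network

An *encoder* is a map $z(x)=V\phi(Wx+b)\in\mathbb R^m$. Its *size* is $\|V\|_{\rm op}^2(\|W\|_F^2+\|b\|^2)$. We decode with random Fourier features (Rahimi and Recht, 2007), converted to neurons in the manner of Barron (1993).

**Lemma C.1 (Lookup).** *Suppose an encoder of size at most $Q$ takes at most $e^m$ distinct values, called codes, on $\mathcal D$. Suppose the codes have norm at most $D$ and mutual distances at least $\Delta\in(0,D]$. Give each code $z_a$ a vector label $y_a$, and put $Y=\sum_a\|y_a\|^2$. Then some depth-$L$ network maps every point of $\mathcal D$ to the label of its code, at cost*
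$$R\le CLm\big[m(Q+D^2)\,\Gamma\big]^{1/L},\qquad\Gamma=YD^2/\Delta^4 .$$

*Proof.* Let $M$ be the number of codes, and take $\omega\sim\mathcal N(0,\beta^2I_m)$ with $\beta^2=6m/\Delta^2$. For distinct codes,
$$0\le\mathbb Ee^{i\langle\omega,z_a-z_{a'}\rangle}\le e^{-3m}<\frac1{2M}.$$
By the law of large numbers, there are nonzero $\omega_1,\dots,\omega_J$ for which all the corresponding empirical averages have modulus at most $1/(2M)$, and $\frac1J\sum_j\|\omega_j\|^4\le4m^2\beta^4$.

By diagonal dominance, the matrix $\Phi_{aj}=J^{-1/2}e^{i\langle\omega_j,z_a\rangle}$ satisfies $\Phi\Phi^*\succeq I/2$. Its pseudoinverse gives complex vectors $c_j$ with
$$y_a=\frac1J\sum_jc_je^{i\langle\omega_j,z_a\rangle},\qquad\frac1J\sum_j\|c_j\|^2\le2Y .$$

Interpolate $G_j(t)=\operatorname{Re}(c_je^{i\|\omega_j\|t})$ piecewise linearly at $\pm D$ and at the points $\langle\omega_j,z_a\rangle/\|\omega_j\|$. On $[-D,D]$, the interpolant has the form $G_j(-D)+\sum_r\alpha_r\phi(t-t_r)$, where
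$$\sum_r\|\alpha_r\|\le\max\|G_j'\|+\int_{-D}^D\|G_j''\|\le\|c_j\|\big(\|\omega_j\|+2D\|\omega_j\|^2\big).$$
In the variable $\zeta=(z,D)$, each hinge is a bias-free neuron whose weight has norm at most $\sqrt2$. The constant term is $D^{-1}G_j(-D)\phi(\zeta_{m+1})$. Thus the labels are computed exactly by a sum $\sum_rv_r\phi(\langle w_r,\zeta\rangle)$ with
$$S:=\sum_r\|v_r\|\|w_r\|\le\frac CJ\sum_j\|c_j\|\big(D^{-1}+D\|\omega_j\|^2\big)\le C\sqrt Y\,m^2D/\Delta^2 .$$

We now assemble the layers, after rescaling so that $\|V\|_{\rm op}=1$ and $\|v_r\|=\|w_r\|$.

- Layer 1 contains the encoder's neurons and the constant $D$. Its squared norm, including biases, is at most $Q+D^2$.
- Layers $2,\dots,L-2$ carry $(\phi(\zeta),\phi(-\zeta))$. Each has squared norm at most $4(m+1)$.
- The last two layers decode. Their squared norms are at most $2S$ and $S$.

The product $\Pi$ of these squared norms is at most $C^Lm^{L+1}(Q+D^2)\Gamma$. Only layer 1 has biases, so multiplying the layers by positive factors with product one preserves the function. Equalizing their norms gives $R=L\Pi^{1/L}$. ∎

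### C.2 Proof of Proposition 4.2

We reduce the problem to lookups of single concepts. For a set $S$ of concepts, let $x_S$ be $x$ with its other entries set to zero, and let $|x_S|$ be its number of ones.

**Groups.** Let $t=2^h$ be the smallest power of two that is at least $C\log N$. Assign the concepts independently and uniformly to $k$ groups, where we may assume $k\le s$. A given group receives at least $t$ ones of a given $x\in\mathcal D$ with probability at most $\binom ktk^{-t}\le1/t!$. Since $Nk/t!<1$, we can fix an assignment for which this never happens.

The group sizes satisfy $\sum_gs_g^{2/L}\le k^{1-2/L}s^{2/L}$ by concavity. It therefore suffices to reproduce the coordinates in one group of size $s'\ge1$ at cost $Ls'^{2/L}t^{Ch}$.

**Splitting tree.** Build a tree of subsets with the group at level $0$. Give each node $S$ at level $i<h$ a list of $t^2$ bipartitions $(S_j^0,S_j^1)$. Their sides are its $2t^2$ children. Call a bipartition *balanced for $x$* if each side contains at most $2^{h-i-1}$ ones of $x$.

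If $|x_S|\le2^{h-i}$, a uniformly random bipartition is balanced with probability at least $1/(t+1)$, by the size of the central binomial coefficient. Since $N(1-\frac1{t+1})^{t^2}<1$, each list can be chosen to contain a balanced bipartition for every such $x\in\mathcal D$.

Given $x$, select the root. At each selected node, select both sides of its first balanced bipartition. The selected leaves partition the group, and each contains at most one of the ones of $x$. The desired output is the sum of $x_S$ over the selected leaves.

**One lookup per leaf.** Fix a leaf $S$. Suppose its path uses bipartition number $j_i$ at its ancestor $S_i$ of level $i$. For $j\le j_i$, define
$$u_{ij}(x)=\sum_{a\in\{0,1\}}\mathbf 1\big\{|x_{(S_i)_j^a}|>2^{h-i-1}\big\}.$$
When $S_i$ is selected, at most one of these two indicators is nonzero. By induction on $i$, the leaf is selected exactly when $u(x)=u^*$, where $u^*_{ij}=\mathbf 1\{j<j_i\}$.

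Choose $B\in\{0,1\}^{t\times s'}$ with distinct nonzero columns, and use the code $(u(x),Bx_S)$. This is an encoder on binary inputs, because $\mathbf 1\{a>b\}=\phi(a-b)-\phi(a-b-1)$ for integers. Give $(u^*,Be_p)$ the label $e_p$, and give every other code the label $0$. The lookup returns $x_S$ if the leaf is selected and $0$ otherwise.

The codes are integer vectors, and Lemma C.1 applies with
$$t\le m\le t^C,\qquad Q\le s't^C,\qquad D\le t^C,\qquad\Delta=1,\qquad Y\le s'.$$
Each leaf therefore costs at most $Ls'^{2/L}t^C$. Summing over the $(2t^2)^h$ leaves completes the proof. ∎

### C.3 Proof of Proposition 4.3

Let $m=\lceil C\log N\rceil$, and let $A\in\{\pm1\}^{m\times s}$ be uniformly random. For each fixed $y$, with probability at least $1-Ce^{-cm}$,
$$\tfrac12\sqrt m\|y\|\le\|Ay\|\le2\sqrt m\|y\|,\qquad\|Ay\|_\infty\le\sqrt m\|y\|.\tag{C.1}$$
These are the Johnson–Lindenstrauss bound (Achlioptas, 2003) and Hoeffding's inequality. Given the data, we may impose (C.1) on any $O(N^2)$ vectors.

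Let $\chi$ be the odd continuous function equal to $0$ on $[0,\frac14]$, equal to $1$ on $[\frac34,\infty)$, and linear in between. The encoders $Ax$, $\chi(Ax)$ and $Ax-\chi(Ax)$ all have size at most $Cms$. By Lemma C.1, it suffices to fit $\mathcal D$ with at most two lookups that use these encoders and have $D^2\le Cms$ and $\Gamma\le CNm$.

**Gaussian clusters.** Write $x_i=\mu_i+\xi_i$ and $\tau=\sigma\sqrt s$. With probability at least $1-CN^2e^{-cs}$,
$$\|\xi_i\|\le2\tau,\qquad\|\xi_i-\xi_j\|\ge\tau/2,\qquad\|x_i-x_j\|\ge\tau/2\qquad(i\ne j).$$
This follows from chi-square tails and the fact that shifting a centered ball cannot increase its Gaussian measure. For $\sigma=0$ it holds surely. Impose (C.1) on the $x_i$, the $\xi_i$, the centroids, and the differences within each family.

If $\tau>1/(8\sqrt m)$, use the code $Ax_i$ with label $x_i$. Take $D=2\sqrt m(1+2\tau)$ and $\Delta=\tau\sqrt m/4$. We have $Y\le N(1+2\tau)^2$ and $1+2\tau\le\min(10\tau\sqrt m,3\sqrt s)$, so both requirements hold.

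Otherwise $\|A\xi_i\|_\infty\le1/4$. Then $\chi(Ax_i)=A\mu_i$ and $Ax_i-\chi(Ax_i)=A\xi_i$. Add two lookups:

- The first sends $A\mu_i$ to $\mu_i$. It has $D=\sqrt m$, $\Delta=1$ and $Y\le s$.
- The second sends $A\xi_i$ to $\xi_i$, and is omitted if $\sigma=0$. It has $D=4\tau\sqrt m$, $\Delta=\tau\sqrt m/4$ and $Y\le4N\tau^2$.

Both meet the requirements.

**Random compositions.** We may assume $s\ge256$, since otherwise the probability bound is vacuous. With probability at least $1-N^2e^{-s/8}$, the random points are at distance at least $\sqrt s/2$ from each other and from $0$. Impose (C.1) on these points and their differences.

For a binary $x\ne e_p$, a random row $a$ of $A$ has $\chi(\langle a,x\rangle)\ne a_p$ with probability at least $1/4$. If $x_p=0$, this follows from independence. If $x_p=1$, it holds whenever $a_p\langle a,x-e_p\rangle<0$, and a nonempty sum of random signs is negative with probability at least $1/4$. We may therefore also require that no other training point shares the code $\chi(Ae_p)$. Again add two lookups:

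- The first uses $\chi(Ax)$, with label $e_p$ for the code of $e_p$ and label $0$ otherwise. It has $D=\sqrt m$, $\Delta=1$ and $Y=s$.
- The second uses $Ax-\chi(Ax)$, which vanishes on $\mathcal D_0$ and is always within $\sqrt m$ of $Ax$. Label the zero code by $0$ and each random point's code by that point. It has $D=3\sqrt{ms}$, $\Delta=\sqrt{ms}/8$ and $Y\le Ns$.

Their sum fits $\mathcal D$, and both meet the requirements. ∎

## D Theoretical Analysis of Least-Norm Interpolants

This appendix proves Theorem 3.3(2). We use two known results.

- **Contraction** (Ledoux and Talagrand, 1991). For independent uniform signs $\epsilon_i$, 1-Lipschitz functions $\psi_i$ and a bounded set of vectors $a$, we have $\mathbb E\sup_a\sum_i\epsilon_i\psi_i(a_i)\le\mathbb E\sup_a\sum_i\epsilon_ia_i$.
- **Disambiguation** (Alon et al., 2021). Suppose a family of partially defined $\{0,1\}$-valued functions on $M\ge2$ points shatters no set larger than $d\ge1$. Then there are at most $\exp(Cd\log^2M)$ total functions such that each member of the family extends to one of them.

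### D.1 The Last Layer and the Sample

**Lemma D.1 (Bounded Last Layer).** *A least-norm interpolant of any set of compositions has $R\le Ls$ and $\|W_L\|_{\rm op}^2\le2L$.*

*Proof.* Identity weight matrices fit the data at cost $Ls$.

For a unit vector $u$, multiply $W_L$ and $b_L$ on the left by $I-uu^\top$. This saves at least $\|W_L^\top u\|^2$. Restore the fit by adding a parallel network for $u\phi(\langle u,x\rangle)-u\phi(-\langle u,x\rangle)$, which costs $2L$. Minimality gives $\|W_L^\top u\|^2\le2L$. ∎

Let $\mathcal F$ be the set of depth-$L$ networks satisfying these two bounds. Write $r_f(x)=\|f(x)-x\|$, $\bar x=(\frac12,\dots,\frac12)$ and $\tilde x=x-\bar x$. Bounding one layer at a time shows that $\|f\|$ and $r_f$ are at most $C_Ls^L$ on $[0,1]^s$.

Let $x_1,\dots,x_n$ be the random training points, and let $x_{n+1},\dots,x_{2n}$ be an independent copy. With $\kappa=C\log n$, call this sequence *spread* if
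$$\frac1{|I|}\sum_{i\in I}\langle w,\tilde x_i\rangle^2\le\kappa\quad\text{for all unit }w\text{ and all }I\subseteq\{1,\dots,2n\}\text{ with }|I|\ge s .$$
For a fixed unit $w$, sub-Gaussianity gives $\mathbb Ee^{\langle w,\tilde x\rangle^2}\le\sqrt2$. It suffices to verify the bound $\kappa/4$ on a $\frac12$-net of the sphere of size $5^s$. The sequence therefore fails to be spread with probability at most
$$\sum_{j\ge s}(2n)^j5^s2^{j/2}e^{-\kappa j/4}\le n^{-3}.$$

### D.2 A Shattering Bound

**Lemma D.2.** *Let the sequence be spread, and let $t\ge n^{-1/2}$. Suppose that for every $J\subseteq I$, some $f\in\mathcal F$ has $r_f(x_i)\ge t$ on $J$ and $r_f(x_i)=0$ on $I\setminus J$. Then*
$$|I|\le d_t:=C_L(s^L/t^2+s)\log^2n .$$

*Proof.* Assume $|I|\ge s$. Let $\|\cdot\|_I$ denote the root mean square over $I$, and put $\phi_b(a)=\phi(a+b)-\phi(b)$. On inputs $|a|\le\varrho$, clipping $b$ to $[-\varrho,\varrho]$ does not change $\phi_b$.

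**Step 1: Discretizing the first layer.** For $f\in\mathcal F$ and $x$ in the cube,
$$z(x):=W_2\big(h_1(x)-h_1(\bar x)\big)=\sum_jv_jg_j(x),\qquad g_j(x)=\phi_{b_j}(\langle w_j,\tilde x\rangle).$$
Here $\|w_j\|=1$, $|b_j|\le\sqrt s$, $\|g_j\|_I^2\le\kappa$, and $S:=\sum_j\|v_j\|\le Ls$.

Following Maurey's sampling argument (see Barron, 1993), draw $m$ indices independently with probabilities $\|v_j\|/S$ and average the terms $Sv_jg_j/\|v_j\|$. Some draw approximates $z$ within $S\sqrt{\kappa/m}$ in $\|\cdot\|_I$.

Round each drawn pair $(w_j,b_j)$ to a fixed net of size $(Csm)^{s+1}$, keeping $w_j$ a unit vector. The net can be chosen so that each $g_j$ changes by at most $m^{-1/2}$ on the cube. Let $u(x)\in\mathbb R^m$ list the rounded neurons, divided by $\sqrt m$. Then, for some matrix $B$,
$$\|u\|_I^2\le\kappa,\qquad\|B\|_F\le Ls,\qquad\|z-Bu\|_I\le2Ls\sqrt{\kappa/m}.$$

The remaining layers give $f(x)=f(\bar x)+G(z(x))$, where $G$ alternates activations $\phi_b$ with $W_3,\dots,W_L$. The bound on $\|W_L\|_{\rm op}$ makes $G$ Lipschitz with constant $C_Ls^{(L-3)/2}$. Choose $m=\lceil C_L\kappa s^{L-1}/t^2\rceil$, and round $f(\bar x)$ to a point $y$ of a fixed $t/20$-net. Then
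$$\|f-y-G(Bu)\|_I\le t/10 .$$
The number $M$ of possible pairs $(u,y)$ satisfies $\log M\le C_Lms\log n$.

**Step 2: Using shattering.** Put $u_i=u(x_i)$, $\varrho=\sqrt{10\kappa}$ and $I_u=\{i\in I:\|u_i\|\le\varrho\}$. The set $I_u$ omits at most a tenth of $I$. Define
$$Z_{u,y}=\sup_{G,B}\frac1{|I|}\sum_{i\in I_u}\epsilon_i\min\big(t,\|y+G(Bu_i)-x_i\|\big),$$
where $G$ and $B$ range over all choices obeying the above norm bounds.

Apply the hypothesis with $J=\{i:\epsilon_i=1\}$. The approximation and the omitted indices each lose at most $t/10$, so
$$\mathbb E\max_{u,y}Z_{u,y}\ge t/2-t/10-t/10 .$$
Changing one sign changes $Z_{u,y}$ by at most $2t/|I|$. The bounded-differences inequality therefore gives
$$0.3\,t\le\max_{u,y}\mathbb EZ_{u,y}+t\sqrt{2\log M/|I|}.\tag{D.1}$$

**Step 3: Peeling the remaining layers.** For a standard Gaussian $\gamma\in\mathbb R^s$, we have $\|a\|=\sqrt{\pi/2}\,\mathbb E|\langle\gamma,a\rangle|$. Apply contraction first to the truncation and then to the shifted absolute value. This gives
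$$\mathbb EZ_{u,y}\le\sqrt{\pi/2}\;\mathbb E_\gamma\mathbb E_\epsilon\sup_{G,B}\frac1{|I|}\sum_{i\in I_u}\epsilon_i\langle\gamma,G(Bu_i)\rangle .$$

Let $\mathcal G_1$ be the linear functionals of norm at most one. Let $\mathcal G_{j+1}$ be the symmetric convex hull of $\{\phi_b\circ g:g\in\mathcal G_j,\ b\in\mathbb R\}$. By Cauchy–Schwarz and induction, a scalar network with $j$ layers and activations $\phi_b$ lies in $\mathcal G_j$ times the product of its Frobenius norms. For $u\mapsto\langle\gamma,G(Bu)\rangle$, that product is at most $C_L\|\gamma\|s^{(L-1)/2}$.

Write $\mathfrak R_j=\mathbb E\sup_{g\in\mathcal G_j}|I|^{-1}\sum_{i\in I_u}\epsilon_ig(u_i)$. All these functions are bounded by $\varrho$ on $I_u$, so we may take $|b|\le\varrho$. Contraction gives
$$\mathfrak R_1\le\varrho/\sqrt{|I|},\qquad\mathfrak R_{j+1}\le2\big(\mathfrak R_j+2\varrho/\sqrt{|I|}\big).$$
Since $\mathbb E\|\gamma\|\le\sqrt s$, it follows that $\mathbb EZ_{u,y}\le C_L\sqrt{s^L\kappa/|I|}$. Substituting in (D.1) yields
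$$|I|\le C_L\big(s^L\kappa/t^2+ms\log n\big)\le d_t.\qquad∎$$

### D.3 Proof of Theorem 3.3(2)

**One error scale.** Fix $t\ge n^{-1/2}$ and put $q=\lceil Cd_t\log^2n\rceil$. Let $\mathcal B_t$ be the event that some $f\in\mathcal F$ fits $x_1,\dots,x_n$ and has $\mathbb P_x(r_f\ge t)\ge2q/n$. On this event, Chebyshev's inequality shows that, with conditional probability at least $1/2$, at least $q$ points of the second sample have $r_f\ge t$.

Fix a spread sequence. Each $f\in\mathcal F$ defines a partial labeling of its points: $0$ where $r_f=0$, and $1$ where $r_f\ge t$. By Lemma D.2 and disambiguation, these labelings extend to at most $\exp(Cd_t\log^2n)$ total labelings.

Swap each pair $(x_i,x_{n+i})$ independently with probability $1/2$. This preserves both the distribution of the sequence and the property of being spread. A fixed labeling has only zeros in the first half and at least $q$ ones in the second with probability at most $2^{-q}$. With the constant in $q$ large enough, we get $\mathbb P(\mathcal B_t)\le4n^{-3}$. Outside $\mathcal B_t$, every interpolant in $\mathcal F$ satisfies
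$$\mathbb P_x(r_f\ge t)\le C_L(s^L/t^2+s)\frac{\log^4n}n.\tag{D.2}$$

**Large errors.** If the sequence is spread, some training point has $\|W_1\tilde x_i\|^2\le\kappa Ls$. Since $f(x_i)=x_i$,
$$r_f(x)\le\|f(x)-f(x_i)\|+\sqrt s\le C_Ls^{(L-2)/2}\big(\|W_1\tilde x\|+\sqrt{\kappa s}\big).$$
The vector Hoeffding inequality (Pinelis, 1994) gives $\mathbb P_x(\|W_1\tilde x\|>a\|W_1\|_F)\le2e^{-2a^2}$. Thus $r_f$ exceeds $t_1=C_L\sqrt{s^{L-1}\log n}$ with probability at most $n^{-2L-1}$. As $r_f\le C_Ls^L$ and $s\le n$, this event contributes at most $C_L/n$ to $\mathbb Er_f^2$.

**Summing the scales.** There are at most $C_L\log n$ values $t=2^jn^{-1/2}\le t_1$ with $j\ge0$. With probability at least $1-C_L/n$, the sequence is spread and (D.2) holds at all of them. Then every interpolant in $\mathcal F$ satisfies
$$\mathbb Er_f^2\le\frac{C_L}n+\sum_t4t^2\,\mathbb P_x(r_f\ge t)\le C_L\big(s^L\log n+s\,t_1^2\big)\frac{\log^4n}n\le C_L\frac{s^L\log^5n}n .$$
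By Lemma D.1, this includes every least-norm interpolant. Dividing by $\mathbb E\|\tilde x\|^2=s/4$ proves the theorem. ∎
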